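# How much can singular value interactions improve matrix denoising? A sharp 5/3 law for Gaussian noise at small rank ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A large data matrix is commonly denoised by passing each singular value through one fixed function, derived for signals of finite rank. When the rank is a fraction $b$ of the dimension, the singular values interact and the optimal denoiser depends on the whole spectrum. We determine the largest possible benefit of this interaction. We assume i.i.d. Gaussian noise of known variance, uniformly random signal singular vectors, squared error and a fixed aspect ratio. The matrix size tends to infinity first, and then $b\to0$.

We prove four results. (1) No estimator, even one that knows the signal spectrum, lowers the error of the finite-rank denoiser by more than a fraction of order $b^{2/3}$. The sharp constant is a universal variational constant times an explicit function of the aspect ratio. (2) The optimal error lies below the finite-rank prediction by at most an explicit constant times $b^{5/3}$, to leading order. The extensive spike model, tuned to within $O(b^{1/3})$ of the detection threshold, attains this bound. (3) Every non-interacting shrinkage function, even one tuned to $b$, loses a fraction of order $b^{2/3}$ on one of two explicit extensive spikes. (4) For bounded signals with finitely many distinct singular values, the gap between the extensive-rank and finite-rank covariance shrinkers obeys the same $5/3$ law. The first two results follow from a two-term expansion of the optimal error that is uniform over all compactly supported signal spectra.

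## I. Introduction

Recordings of neurons, genes or prices often take the form of a large matrix in which a signal of modest rank is buried in noise. There are two theories for recovering such a signal, and a practitioner has to choose between them.

The finite-rank theory treats each signal singular value separately [2]. It gives a closed-form shrinkage function and predicts an error that is a sum over spikes [3,4]. The extensive-rank theory lets the rank grow in proportion to the dimension [1,5,6]. Its denoiser involves the Hilbert transform of the data spectrum, so every singular value affects the treatment of every other. Landau, Mel and Ganguli [1] studied this interaction in the *extensive spike model*, in which a fraction $b$ of the signal singular values equal $s$ and the rest vanish. In their simulations, the extensive-rank denoiser already wins for a $1000\times500$ matrix of rank 10.

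How large can this advantage be? Could another signal spectrum, or another estimator, make it much larger? The results we know of concern the leading order only. For symmetric matrices, rank-one formulas persist at sublinear rank [7,8], and the extensive-rank error was seen numerically to approach the rank-one curve as $b\to0$ [7].

Here we find the next order, uniformly in the signal spectrum, for Gaussian noise and rotationally invariant signals. One might expect pairwise interactions to correct an error of order $b$ by a term of order $b^2$. The largest correction is in fact of order $b^{5/3}$, and it comes from singular values within $O(b^{1/3})$ of the detection threshold. This gives a sharp lower bound on the error of every estimator, with examples that attain it.

Section II states the results. Section III describes the subordination function at small rank. Section IV computes the loss of non-interacting shrinkage, and Section V expands the optimal error. Section VI finds the extremal signals and treats covariance estimation. Section VII discusses related work and limitations. Two appendices contain supporting proofs.

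## II. Three Errors for the Same Signal

### A. The model

Let $R=Y+X$ be $N_1\times N_2$, with $N_1\le N_2$ and $N_1/N_2\to c\in(0,1]$. The entries of $X$ are i.i.d. $\mathcal N(0,1/N_2)$. The signal is $Y=O_1SO_2^T$, where $O_1,O_2$ are Haar orthogonal matrices and $O_1,O_2,X$ are independent. The matrices $S$ are deterministic with uniformly bounded norm, and the eigenvalue distribution of $SS^T$ converges to $\nu$. The error of an estimator $\hat Y$ is $N_1^{-1}\mathbb E\|\hat Y-Y\|_F^2$.

We write $x=s^2$ for a squared signal singular value and $z$ for a data singular value. We also set
$$\lambda=z^2,\qquad a=1-c,\qquad \lambda_\pm=(1\pm\sqrt c)^2 .$$
The finite-rank detection threshold is $x=\sqrt c$. The rank ratio of the signal is $\nu((0,\infty))$. It is an upper bound on the *effective rank ratio*
$$\beta=\int\vartheta\,d\nu,\qquad \vartheta(x)=\min(x/\sqrt c,\,1). \tag{1}$$

By [9], the eigenvalue distribution of $RR^T$ converges almost surely to a law $\mu$. Its Stieltjes transform $m(\lambda)=\int(\lambda-\lambda')^{-1}d\mu(\lambda')$ satisfies, on the upper half-plane $\mathbb C^+$,
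$$\frac{m}{1-cm}=\int\frac{d\nu(x)}{w-x},\qquad w=\lambda(1-cm)^2-a(1-cm). \tag{2}$$
Moreover, $m$ extends continuously to real $\lambda\ne0$, and $\mu$ has no atom at zero. The singular value density and the extensive-rank shrinker of [1,5,6] are
$$\rho(z)=-\frac{2z}{\pi}\operatorname{Im}m(z^2),\qquad \phi(z)=z-\frac az-2cz\operatorname{Re}m(z^2).$$

A *non-interacting shrinker* replaces each data singular value $z$ by $h(z)$, where $h$ is a fixed function that is continuous almost everywhere and grows at most linearly.

**Proposition 1.** *The smallest error among all estimators, including those that know $S$, converges to*
$$\mathcal E(\nu)=\int x\,d\nu-\int\phi^2\rho\,dz .$$
*The error of a non-interacting shrinker $h$ converges to*
$$\mathcal E_h(\nu)=\mathcal E(\nu)+\int(h-\phi)^2\rho\,dz. \tag{3}$$

These formulas are those of [1,5,6]. Appendix A proves the proposition, because our lower bounds need optimality among all estimators.

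The finite-rank shrinker [3,4] is
$$\eta(z)=z^{-1}\sqrt{(z^2-\lambda_+)(z^2-\lambda_-)}\quad\text{for }z^2>\lambda_+,$$
and $\eta(z)=0$ otherwise. The finite-rank theory predicts the error
$$\mathcal F(\nu)=\int M\,d\nu,\qquad M(x)=x-H(x)\mathbf 1_{x>\sqrt c},\qquad H(x)=\frac{(x^2-c)^2}{x(x+c)(x+1)}.$$
Above threshold, $M(x)=1+c-c/x-a^2/(x+1+c+c/x)$, which increases from $\sqrt c$ to $1+c$. Hence
$$\sqrt c\,\beta\le\mathcal F\le2\beta. \tag{4}$$

We will compare the optimal error $\mathcal E$, the actual error $\mathcal E_\eta$ of the finite-rank shrinker, and the prediction $\mathcal F$.

### B. The critical window

Define a length and a constant by
$$\ell=\ell(\beta)=\Big(\tfrac12\lambda_+c^{3/2}\beta\Big)^{1/3},\qquad \kappa_c=\frac{2^{7/3}c}{\pi(1+\sqrt c)^{2/3}},$$
so that $\kappa_c\beta^{5/3}=16\ell^5/(\pi\lambda_+^2c^{3/2})$. Let $\sigma_\nu$ be the law of $\alpha=(x-\sqrt c)/\ell$ when $x$ has law $\vartheta\,d\nu/\beta$. It is the signal spectrum magnified around the threshold.

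For a measure $\sigma$ on $\mathbb R$ of mass at most one, and for $\omega=\xi+i\tau\in\mathbb C^+$, put
$$P_\sigma(\omega)=\int\frac{d\sigma(\alpha)}{|\omega-\alpha|^2},\qquad Z_\sigma(\omega)=\omega^2+2\int\frac{d\sigma(\alpha)}{\omega-\alpha}.$$
Then $\operatorname{Im}Z_\sigma=2\tau(\xi-P_\sigma)$. Two functionals, neither of which depends on $c$, describe the interaction:
$$\Gamma(\sigma)=\iint_{\xi,\tau>0}\tau^2\,(P_\sigma-\xi)_+\,d\xi\,d\tau, \tag{5}$$
$$\Xi(\sigma)=\frac14\int_{\{\operatorname{Im}Z_\sigma=0\}}\Big(\xi-\sqrt{(Z_\sigma)_+}\Big)^2\,\tau\,|dZ_\sigma| . \tag{6}$$

### C. Main results

**Theorem 1 (uniform expansion).** *The functionals $\Gamma$ and $\Xi$ are bounded and vaguely continuous. Fix $c\in(0,1]$. As $\beta\to0$, uniformly over compactly supported $\nu\neq\delta_0$,*
$$\mathcal F-\mathcal E=\kappa_c\big(\Gamma(\sigma_\nu)+o(1)\big)\beta^{5/3},\qquad 
\mathcal E_\eta-\mathcal E=\kappa_c\big(\Xi(\sigma_\nu)+o(1)\big)\beta^{5/3}.$$
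*For every such $\nu$, whether or not $\beta$ is small, both differences are at most $C_c\beta^{5/3}$ in absolute value.*

The uniformity requires no common bound on the supports. Let $\Xi_*=\max_\sigma\Xi(\sigma)$ and $\Gamma_*=\max_{\alpha\in\mathbb R}\Gamma(\delta_\alpha)$, and let $\alpha_*$ attain the second maximum.

**Theorem 2 (sharp lower bounds).** *Both maxima exist and are positive. Fix $c\in(0,1]$, and take suprema and infima over compactly supported $\nu\ne\delta_0$ of rank ratio at most $b$. As $b\to0$,*
$$\sup(\mathcal E_\eta-\mathcal E)\sim\kappa_c\Xi_*b^{5/3},\qquad 
\inf\frac{\mathcal E}{\mathcal E_\eta}=1-\Big(\frac{\kappa_c\Xi_*}{\sqrt c}+o(1)\Big)b^{2/3}, \tag{7}$$
$$\sup(\mathcal F-\mathcal E)\sim\kappa_c\Gamma_*b^{5/3},\qquad 
\inf\frac{\mathcal E}{\mathcal F}=1-\Big(\frac{\kappa_c\Gamma_*}{\sqrt c}+o(1)\Big)b^{2/3}. \tag{8}$$
*The extensive spike $\nu=(1-b)\delta_0+b\delta_{s^2}$ with $s^2=\sqrt c+\alpha_*\ell(b)$ attains both asymptotics in (8).*

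Integrating over $\tau$ in (5) and substituting $\xi=r^2$ gives
$$\Gamma(\delta_\alpha)=2\int_0^\infty j\big(r|r^2-\alpha|\big)\,dr,$$
where $j(k)=\frac13(2+k^2)\sqrt{1-k^2}-k\arccos k$ for $k\le1$, and $j(k)=0$ for $k>1$. Numerical quadrature gives $\Gamma_*\approx1.0$ and $\alpha_*\approx0.5$. The proofs do not use these values.

No other fixed shrinkage function removes the loss in (7).

**Theorem 3 (interaction is necessary).** *For each $c\in(0,1]$ there is $k_c>0$ with the following property. Let $b$ be sufficiently small, and let $h$ be any non-interacting shrinker, possibly chosen using $b$ and $c$. For at least one of the two extensive spikes of rank ratio $b$ with $s^2=\sqrt c$ and $s^2=\sqrt c/2$,*
$$\mathcal E_h-\mathcal E\ge k_cb^{5/3}\ge k_cb^{2/3}\mathcal E .$$

## III. Mathematical Preliminaries

In Sections III–V we assume that $\nu$ has finitely many atoms and that $\beta$ is below a small constant depending on $c$. Section VI A removes these assumptions. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $c$ and on any parameters indicated. They never depend on the number or position of the atoms.

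### A. The subordination curve

For $w=u+iy\in\mathbb C^+$, define
$$Q(w)=c\int\frac{x\,d\nu}{w-x},\qquad B(w)=c\int\frac{x\,d\nu}{|w-x|^2},\qquad 
\Lambda(w)=\frac{(w+c+Q)(w+1+Q)}{w}.$$
Note that $\operatorname{Im}Q=-yB$. For pure noise, $\Lambda$ reduces to $\Lambda_0(w)=\lambda_++(w-\sqrt c)^2/w$.

With $p=1/(1-cm)$, equation (2) reads
$$wp=w+c+Q(w),\qquad \lambda=wp^2+ap=\Lambda(w). \tag{9}$$
Set $\varepsilon=uB+\operatorname{Re}Q$. Then $c+\varepsilon=c|w|^2\int|w-x|^{-2}d\nu>0$, and expanding the product in $\Lambda$ gives
$$\operatorname{Im}\Lambda=y\Big[(1-B)^2-\frac{(c+\varepsilon)(1+\varepsilon)}{|w|^2}\Big].$$
Wherever $B<1$, the sign of $\operatorname{Im}\Lambda$ is therefore that of $1-f$, where
$$f=B+\frac{\sqrt{(c+\varepsilon)(1+\varepsilon)}}{|w|}\ \ge\ c\int\frac{x+|w|}{|w-x|^2}\,d\nu . \tag{10}$$
Let $\Omega=\{f>1\}$ and $\gamma=\{f=1\}$, both subsets of $\mathbb C^+$. For pure noise, $\Omega$ is the half-disc $\Omega_0=\{|w|<\sqrt c\}$.

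**Lemma 1.** *As $z$ increases through $\{\rho>0\}$, the point $w(z^2)$ traces $\gamma$ with $\Omega$ on its right. Put $v=\pi c\rho/2$ and $q=w+a^2/(4\lambda)$. On $\gamma$ we have $B<1$ and*
$$v=\frac{y(1-B)}z,\qquad \phi=\frac{zB}{1-B},\qquad v^2=\frac{|q|-\operatorname{Re}q}{2}, \tag{11}$$
$$(\phi+2iv)^2=\frac{(\lambda-\lambda_+)(\lambda-\lambda_-)}{\lambda}-4Q(w). \tag{12}$$

*Proof.* The map $\lambda\mapsto w$ is an inverse branch of the real rational function $\Lambda$, with $w\sim\lambda$ at infinity. It maps $\mathbb C^+$ conformally onto the unbounded component of $\Lambda^{-1}(\mathbb C^+)$, and it extends continuously to the real line.

The set $\{f<1\}$ is a union of components of $\Lambda^{-1}(\mathbb C^+)$. By the maximum principle, each has a pole of $\Lambda$ on its boundary. The finite poles are atoms of $\nu$, where $f\to\infty$ by (10). Thus $\{f<1\}$ is exactly the unbounded component. Since $\Lambda$ is an open map, every point of $\gamma$ borders both this component and $\Omega$. By (2) and (9), $w$ is nonreal exactly when $m$ is. This proves the first assertion.

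Introduce the subordination functions of [1],
$$\zeta_2=\frac zp=\frac{w+1+Q}{z},\qquad \zeta_1=\zeta_2-\frac az=\frac{w+c+Q}{z}.$$
Both have imaginary part $v$, which gives the first formula in (11). They satisfy $\zeta_1\zeta_2=w$ and $\zeta_1+\zeta_2=z+\phi+2iv$. Hence $y=v(z+\phi)$, which gives the second formula. The third follows from $(\zeta_1+\zeta_2)^2=4q$, and it holds for every $z>0$. Expanding $(\zeta_1+\zeta_2-z)^2$ gives (12). ∎

### B. Location of the curve

Let $\mathcal W=\{w\in\mathbb C^+:c/2\le|w|\le10\}$, and let $d$ be the distance from $w$ to $[0,\infty)$. Splitting at $x=20$ shows that, on $\mathcal W$,
$$\frac{x}{|w-x|^k}\lesssim\vartheta(x)\big(1+|w-x|^{-k}\big)\quad(k=1,2),\qquad |Q|\lesssim\frac\beta d,\qquad |Q'|\le B\lesssim\frac{\beta}{d^2}. \tag{13}$$
For all $|w|\ge c/2$ we also have
$$|Q|^2\lesssim\beta(1+|w|)B+\beta^2 . \tag{14}$$
To see this, use Cauchy–Schwarz on $x\le2|w|$, and use $x/|w-x|\le2$ on the rest.

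**Lemma 2.** *The region $\Omega$ contains the half-disc $|w|<\sqrt c-C\beta$. Within $\mathcal W$, both $\gamma$ and the symmetric difference $\Omega\triangle\Omega_0$ lie in*
$$\mathcal S=\{w\in\mathcal W:\ -C\beta\le|w|-\sqrt c\le C\beta/d^2\}.$$
*On $\gamma$ we have $|\lambda-\Lambda_0(w)|\lesssim|Q|$ and $|w|\lesssim1+\lambda$. If also $\lambda\le6$, then $|w|\le9$, $|Q|\lesssim\sqrt\beta$, and $w$ is within $O(\beta^{1/3})$ of*
$$\mathcal T=\{|w|=\sqrt c,\ y\ge0\}\cup[\sqrt c,9].$$

*Proof.* For $|w|\le c/2$, (10) gives $f\ge c\int(x+|w|)^{-1}d\nu\ge\frac43\nu([0,c/4])>1$.

For $|w|\ge c/2$, the inequality $|w|^2/|w-x|^2-1\ge-\min(1,2x/|w|)$ gives $\varepsilon\ge-C\beta$. Hence $f\ge(\sqrt c-C\beta)/|w|$, which proves the first assertion.

On $\mathcal W$, (14) gives $|\varepsilon|\lesssim B+\beta$. So $f\ge1$ implies $|w|-\sqrt c\lesssim B+\beta\lesssim\beta/d^2$. This proves the second assertion.

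On $\gamma$, (14) gives $|Q|\lesssim\sqrt{\beta(1+|w|)}$. The bounds on $\lambda$ and $|w|$ then follow from
$$\Lambda=\Lambda_0+Q\,(2w+1+c+Q)/w. \tag{15}$$
Finally, a point of $\mathcal S$ has either $d\le\beta^{1/3}$ or $\big||w|-\sqrt c\big|\lesssim\beta^{1/3}$. ∎

In particular, when $c<1$ the support of $\mu$ lies above $\lambda_-/2$.

### C. Turning on the signal

Let $\nu_t=(1-t)\delta_0+t\nu$ for $0\le t\le1$, and mark the corresponding objects with a subscript $t$. Thus $Q_t=tQ$. Lemma 2 applies to every $\nu_t$ with the same set $\mathcal S$.

**Lemma 3.** *Orient $\gamma_t$ so that $\Omega_t$ is on its left. For bounded measurable $\chi$ and integers $k\ge1$,*
$$\int\chi(z^2)\,(v^k-v_0^k)\,dz=\frac k2\int_0^1dt\int_{\gamma_t}\chi(\lambda)\,v_t^{k-1}\operatorname{Im}\frac{Q\,dw}{w}. \tag{16}$$
*Consequently, for every $\lambda>0$,*
$$\big|\mu((\lambda,\infty))-\mu_0((\lambda,\infty))\big|\lesssim\beta. \tag{17}$$

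*Proof.* Differentiating (9) at fixed $\lambda$ gives $\partial_tp=p^2Q/(w\Lambda_t')$. Also $\partial_zw=2z/\Lambda'_t$. Since $v_t=\operatorname{Im}(z/p)$,
$$\partial_tv_t=-\tfrac12\operatorname{Im}\big(Q\,w^{-1}\partial_zw\big).$$
Integrating in $t$ and $z$ gives (16). Appendix B justifies the exchange of integrals.

For (17), take $k=1$ and $\chi=\mathbf 1_{(\lambda,\infty)}$. The form $\operatorname{Im}(Q\,dw/w)$ vanishes along the real portions of the path $w_t(\cdot)$. Its primitive is $c\int[\arg(w-x)-\arg w]\,d\nu$. This is zero at infinity and is $O(\beta)$ for $|w|\ge c/2$. ∎

### D. Magnifying the threshold

Write $w=\sqrt c+\ell\omega$ and $\sigma=\sigma_\nu$. Choose continuous cutoffs $0\le\theta_L(\omega)\le1$ with compact support in $\mathbb C^+$, increasing in $L$, and equal to one on $\{|\omega|\le L,\ \tau\ge1/L\}$. Let $\Gamma_L$ and $\Xi_L$ denote (5) and (6) with $\theta_L$ inserted in the integrand.

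We have $x=\sqrt c\,\vartheta(x)+(x-\sqrt c)_+$. On the support of $\theta_L$, $|x-\sqrt c|\lesssim_L|w-x|$. Therefore
$$Q=\frac{2\ell^2}{\lambda_+}\int\frac{d\sigma(\alpha)}{\omega-\alpha}+O_L(\ell^3).$$
By (15), on this support and uniformly in $t$,
$$B=\frac{2\ell}{\lambda_+}\big(P_\sigma+O_L(\ell)\big),\qquad 
\Lambda_t=\lambda_++\frac{\ell^2}{\sqrt c}\big(Z_{t\sigma}+O_L(\ell)\big). \tag{18}$$

We call a remainder $r_L(\nu)$ *negligible* if
$$\lim_{L\to\infty}\ \limsup_{\beta\to0}\ \sup_{\nu:\,\beta(\nu)=\beta}\beta^{-5/3}|r_L(\nu)|=0 .$$

## IV. The Loss of Non-Interacting Shrinkage

### A. The loss concentrates at the upper edge

We estimate $\int(\phi-\eta)^2\rho\,dz$. For points of $\gamma$ with $\lambda\ge1+c$, set
$$\Delta=|(\phi+2iv)-(\eta+2iv_0)|,\qquad \Sigma=|(\phi+2iv)+(\eta+2iv_0)|.$$
The first term on the right of (12) equals $(\eta+2iv_0)^2$, so $\Delta\Sigma=4|Q|$. Both complex numbers lie in the closed first quadrant. Hence $\Sigma$ is at least each of $\Delta$, $\phi$ and $|\eta+2iv_0|$.

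Since $zB\le\phi$, (14) gives $\Delta^2\Sigma^2\lesssim\beta z\Sigma+\beta^2$. Treating $\Sigma\ge\ell$ and $\Sigma<\ell$ separately, we obtain
$$(\phi-\eta)^2+4(v-v_0)^2=\Delta^2\lesssim\frac{\beta z}{\max(|\eta+2iv_0|,\ \ell)}. \tag{19}$$

Fix a large constant $A$, take $\beta$ small depending on $A$, and divide the spectrum into four regions.

1. **$\lambda\le1+c$.** By Lemma 2, $w$ stays a fixed distance from the positive axis, on which $\Lambda_0\ge\lambda_+$. So $B\lesssim\beta$ and $\phi\lesssim\beta$. This region contributes $O(\beta^2)$.

2. **$1+c\le\lambda\le\lambda_+-A\ell^2$.** Here $\eta=0$ and $v_0\asymp\sqrt{\lambda_+-\lambda}$. Since $\Delta\lesssim\ell$, we have $v\ge v_0/2$ on $\gamma$. By (11) and (13), $\phi v^2=y^2B(1-B)/z\lesssim\beta$. Thus $\phi^2v\lesssim\beta^2v_0^{-3}$, and the region contributes $O(A^{-1/2}\beta^{5/3})$.

3. **$\lambda\ge\lambda_++A\ell^2$.** Here $\eta\gtrsim z\min(1,\sqrt{\lambda-\lambda_+})$, so $\Delta^2\lesssim A^{-1/2}\beta^{2/3}$. By (17) the region has mass $O(\beta)$. It contributes $O(A^{-1/2}\beta^{5/3})$.

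4. **$|\lambda-\lambda_+|\le A\ell^2$.** Here $\Delta\lesssim\ell$ and $\Sigma\le\Delta+2|\eta+2iv_0|\lesssim_A\ell$, so $|Q|\lesssim_A\ell^2$. Lemma 2 and the formula for $\Lambda_0$ give
$$|w-\sqrt c|\lesssim_A\ell. \tag{20}$$
For $L$ large depending on $A$, the factor $1-\theta_L$ therefore vanishes unless $v\le y\le\ell/L$. The integral weighted by $1-\theta_L$ is $O(A\beta^{5/3}/L)$.

Let $L\to\infty$ and then $A\to\infty$. This shows that $\int(1-\theta_L)(\phi-\eta)^2\rho\,dz$ is negligible.

For $\lambda\ge5$, (19) gives $v^2\lesssim\beta$. Together with (17), this yields a bound needed in Section V:
$$\int_{z^2\ge5}v^3\,dz\lesssim\beta^2. \tag{21}$$

### B. The loss inside the window

Put $\tilde Z(\omega)=\sqrt c\,\ell^{-2}(\Lambda-\lambda_+)$. On the support of $\theta_L$ we have $B<1$, so there $\gamma$ is the set $\{\operatorname{Im}\tilde Z=0\}$. On this set, (18) gives $P_\sigma=\xi+O_L(\ell)$. By (11) and the definition of $\eta$,
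$$\phi-\eta=\frac{2\ell}{\sqrt{\lambda_+}}\Big(\xi-\sqrt{\tilde Z_+}+O_L(\ell)\Big),\qquad 
\rho\,dz=\frac{\ell^3\,(1+O_L(\ell))}{\pi c^{3/2}\lambda_+}\,\tau\,|d\tilde Z|.$$

For a nonconstant analytic function $Z$, the measure $|dZ|$ on $\{\operatorname{Im}Z=0\}$ is the distributional Laplacian of $(\operatorname{Im}Z)_+$. This positive measure therefore converges vaguely when $Z$ converges locally uniformly. In particular, $\Xi_L$ is vaguely continuous in $\sigma$.

The family of all $Z_\sigma$ is compact for locally uniform convergence, and $\tilde Z-Z_\sigma\to0$ locally uniformly by (18). We may thus replace $\tilde Z$ by $Z_\sigma$, with an error that tends to zero uniformly in $\nu$. We conclude that
$$\mathcal E_\eta-\mathcal E=\kappa_c\beta^{5/3}\,\Xi_L(\sigma_\nu)+\text{negligible}. \tag{22}$$

### C. No fixed shrinker removes the loss

*Proof of Theorem 3.* Mark the spikes with $s^2=\sqrt c$ and $s^2=\sqrt c/2$ by superscripts $(1)$ and $(2)$. Their effective rank ratios are $b$ and $b/2$. Let $\ell=\ell(b)$, fix $A$ large, and put
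$$I=\{z>0:\ A\ell^2\le\lambda_+-z^2\le2A\ell^2\}.$$

For either signal, $v>0$ throughout region 2. Indeed, the subset where $v>0$ is open, is closed because $v\ge v_0/2$ on it, and is nonempty by (17). Hence $\rho^{(1)},\rho^{(2)}\gtrsim\ell$ on $I$.

By (20), applied with $2A$, both signals have $|w-\sqrt c|\lesssim\ell$ on $I$. For the first signal, $B=c^{3/2}b/|w-\sqrt c|^2\gtrsim\ell$. For the second, $B\lesssim b$. So (11) gives $\phi^{(1)}-\phi^{(2)}\gtrsim\ell$ on $I$.

By (3), the two excess errors of $h$ sum to at least
$$\frac12\int_I\big(\phi^{(1)}-\phi^{(2)}\big)^2\min\big(\rho^{(1)},\rho^{(2)}\big)\,dz\gtrsim\ell^2\cdot\ell\cdot\ell^2\asymp b^{5/3}.$$
Finally, $\mathcal E\le\int x\,d\nu\le b$ for both signals. ∎

## V. The Optimal Error at Small Rank

We now expand $\mathcal E$. Stokes' theorem turns (16) into an integral over $\Omega_t$. The half-disc $\Omega_0$ produces the finite-rank prediction, and the rest of $\Omega_t$ produces the correction.

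### A. Reduction to the cubed density

We start from the following form of the error [5,6], which Appendix B verifies:
$$\mathcal E=1-a^2\int\frac{\rho}{z^2}\,dz-\frac{8}{3\pi c}\int v^3\,dz. \tag{23}$$

Suppose $c<1$, and write $w(0)=-r$. By (2), $r=a(1-cm(0))\ge a$, so $a^2\int\rho z^{-2}dz=a(r-a)/c$. By (9), $1-r=c\int x(r+x)^{-1}d\nu=O(\beta)$. Subtracting from (23) its value for pure noise, which is zero, gives
$$\mathcal E=a\int\frac{x\,d\nu}{1+x}-\frac{8}{3\pi c}\int(v^3-v_0^3)\,dz+O(\beta^2).$$
This also holds for $c=1$, where $a=0$.

Let $\chi$ be smooth, equal to one for $\lambda\le5$ and to zero for $\lambda\ge6$. By (21) and (16),
$$\mathcal E=a\int\frac{x\,d\nu}{1+x}-\frac{4}{\pi c}\int_0^1dt\int_{\gamma_t}\chi\,v_t^2\operatorname{Im}\frac{Q\,dw}{w}+O(\beta^2). \tag{24}$$

### B. From the curve to the region

For the moment, regard $w$ and $Q$ as independent complex variables, and consider
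$$\chi(\operatorname{Re}\Lambda)\,\frac{|q|-\operatorname{Re}q}{2},\qquad q=w+\frac{a^2}{4\operatorname{Re}\Lambda},$$
where $q=w$ if $c=1$. This function is smooth near $\mathcal T\times\{0\}$. Indeed, $q\neq0$ on that set, and $\Lambda\ge\lambda_->0$ there when $c<1$.

Multiply it by a smooth cutoff that equals one near $\mathcal T\times\{0\}$ and is supported in a small neighborhood of that set. Call the product $V(w,Q)$, and put $V_0(w)=V(w,0)$. The function $V$ depends only on $c$, and it vanishes for $w\in\mathbb C^+\setminus\mathcal W$. By (11) and Lemma 2,
$$\chi v_t^2=W_t(w):=V(w,tQ(w))\quad\text{on }\gamma_t .$$

For $u\ge0$, we have $|q|-\operatorname{Re}q=y^2/(|q|+\operatorname{Re}q)$. So in that half-plane, $V$ is $y^2$ times a smooth function whose value at $(\sqrt c,0)$ is $1/\lambda_+$. For $u\le0$, we have $d\asymp1$ on $\mathcal W$. In both cases, (13) gives
$$|\nabla W_t-\nabla V_0|\lesssim d\,|Q|+d^2|Q'|\lesssim\beta. \tag{25}$$

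Apply Stokes' theorem to $W_t\operatorname{Im}(Q\,dw/w)$ on the semialgebraic region $\Omega_t$. The form vanishes along the real axis. Small half-circles around the poles of $Q$ contribute nothing in the limit, because $W_t=O(y^2)$ there. By (13), $\iint_{\mathcal W}|Q|\lesssim\beta$. Hence (25) yields
$$\int_{\gamma_t}\chi v_t^2\operatorname{Im}\frac{Q\,dw}{w}=\iint_{\Omega_t}J\,du\,dy+O(\beta^2),\qquad 
J=\partial_uV_0\operatorname{Re}\frac Qw-\partial_yV_0\operatorname{Im}\frac Qw . \tag{26}$$
We have $\operatorname{Im}(Q/w)=-y(uB+\operatorname{Re}Q)/|w|^2$. The description of $V$ above therefore gives, on $\mathcal W$,
$$J=\frac{2y^2B}{\lambda_+\sqrt c}+O\big(|w-\sqrt c|\,d^2B+d^2|Q|\big). \tag{27}$$

### C. The half-disc gives the finite-rank prediction

On the semicircle $|w|=\sqrt c$, we have $4V_0=4y^2/\Lambda_0=-H(w)$. Decompose $H=H_{\rm in}+H_{\rm out}$, where
$$H_{\rm in}(w)=w-1-c+\frac{a}{w+1},\qquad H_{\rm out}(w)=\frac cw-\frac{ac}{w+c}.$$
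The first function is analytic inside the circle. The second is analytic outside it and vanishes at infinity. Cauchy's formula gives, for $x\ge0$,
$$\frac1{2\pi i}\oint_{|w|=\sqrt c}\frac{H(w)\,dw}{w-x}=H_{\rm in}(x)-H(x)\mathbf 1_{x>\sqrt c}.$$
This includes $x=\sqrt c$, where $H$ vanishes. Use Stokes' theorem on $\Omega_0$, together with $Q/w=c\int[(w-x)^{-1}-w^{-1}]\,d\nu$, to obtain
$$-\frac4{\pi c}\iint_{\Omega_0}J=\int\Big[H_{\rm in}(x)-H_{\rm in}(0)-H(x)\mathbf 1_{x>\sqrt c}\Big]d\nu=\mathcal F-a\int\frac{x\,d\nu}{1+x}.$$
Combining this with (24) and (26),
$$\mathcal F-\mathcal E=\frac4{\pi c}\int_0^1dt\iint_{\mathcal W}\big(\mathbf 1_{\Omega_t}-\mathbf 1_{\Omega_0}\big)J+O(\beta^2). \tag{28}$$

### D. The remaining region gives the interaction

By Lemma 2, the integrand in (28) is supported in $\mathcal S$. For $\delta\ge\ell$, let $\mathcal S_\delta$ be the part of $\mathcal S$ where $\delta\le|w-\sqrt c|\le2\delta$. We claim that
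$$\iint_{\mathcal S_\delta}d^2B\lesssim\frac{\beta^2}{\delta},\qquad \iint_{\mathcal S_\delta}d^2|Q|\lesssim\beta^2. \tag{29}$$

Since $d\le|w-\sqrt c|\le\big||w|-\sqrt c\big|+2d$, there are two cases.

- **$d\ge\delta/4$.** These points lie within $O(\beta/\delta^2)$ of the circle, so they have area $O(\beta/\delta)$. On them, (13) gives $d^2B\lesssim\beta$ and $d^2|Q|\lesssim\beta\delta$.
- **$d<\delta/4$.** Then $|w|-\sqrt c\ge\delta/2$, and so $d=y\le y_0:=C\sqrt{\beta/\delta}$. Apply the first bound of (13), together with the following estimates, valid for every real $x$:
$$\iint_{0<y<y_0}\frac{y^2\,du\,dy}{|w-x|^2}=\frac{\pi y_0^2}2,\qquad \iint_{|w-\sqrt c|\le2\delta}\frac{du\,dy}{|w-x|}\lesssim\delta. \tag{30}$$

Both cases give (29). By (13), the same bounds with $\delta=\ell$ hold on the half-disc $|w-\sqrt c|\le\ell$.

Now sum over dyadic $\delta$. The error term in (27) contributes $O(\beta^2\log(1/\beta))$ to (28). The main term contributes $O(\beta^{5/3}/L)$ on $|\omega|>L$. By (30), it contributes $O(\beta^{5/3}/L^2)$ on $\tau<1/L$. Therefore
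$$\mathcal F-\mathcal E=\frac{8}{\pi\lambda_+c^{3/2}}\iint\theta_L\,y^2B\int_0^1\big(\mathbf 1_{\Omega_t}-\mathbf 1_{\Omega_0}\big)\,dt\ du\,dy+\text{negligible}.$$

On the support of $\theta_L$, (18) shows that $\Omega_t$ is given by $tP_\sigma>\xi+O_L(\ell)$. Outside a strip $|\xi|\lesssim_L\ell$, it follows that
$$P_\sigma\int_0^1\big(\mathbf 1_{\Omega_t}-\mathbf 1_{\Omega_0}\big)\,dt=(P_\sigma-\xi)_+\mathbf 1_{\xi>0}+O_L(\ell).$$
Inside the strip, both sides are $O_L(1)$. Substituting the expression for $B$ from (18) and $y^2\,du\,dy=\ell^4\tau^2\,d\xi\,d\tau$, we conclude that
$$\mathcal F-\mathcal E=\kappa_c\beta^{5/3}\,\Gamma_L(\sigma_\nu)+\text{negligible}. \tag{31}$$

## VI. Extremal Signals and Covariance Estimation

### A. Proof of Theorem 1

Given a finitely supported probability measure $\sigma$, define for small $b$
$$\nu_b=(1-b)\delta_0+b\int\delta_{\sqrt c+\alpha\ell(b)}\,d\sigma(\alpha). \tag{32}$$
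This signal has rank ratio $b$. As $b\to0$, we have $\beta\sim b$, $\mathcal F\sim\sqrt c\,b$ and $\sigma_{\nu_b}\to\sigma$.

Apply (22) and (31) to $\nu_b$ with two cutoffs $L$ and $L'$. It follows that $\Xi_L(\sigma)$ and $\Gamma_L(\sigma)$ are Cauchy in $L$, uniformly over such $\sigma$. These $\sigma$ are vaguely dense in the compact set of measures of mass at most one, on which $\Xi_L$ and $\Gamma_L$ are continuous. By monotone convergence the limits are $\Xi$ and $\Gamma$. The convergence is thus uniform on the whole set, and the limits are bounded and continuous. Equations (22) and (31) now give both expansions for finitely supported $\nu$.

Proposition 1 holds for every admissible sequence of matrices $S$. A diagonal argument therefore shows that $\mathcal E$ and $\mathcal E_\eta$ are continuous under weak convergence of $\nu$ with uniformly bounded supports. The same is true of $\mathcal F$, $\beta$ and $\sigma_\nu$. Our estimates do not depend on the atoms, so they pass to every compactly supported $\nu\neq\delta_0$.

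Finally, $|z-\eta(z)|\le2$, so $\mathcal E\le\mathcal E_\eta\le9$. Also $\mathcal F\le2$. This gives the last assertion of the theorem when $\beta$ is not small. ∎

### B. Proof of Theorem 2

Both functionals vanish at $\sigma=0$, and $\delta_\alpha\to0$ vaguely as $|\alpha|\to\infty$. Clearly $\Gamma(\delta_0)>0$. Also $\Xi(\delta_0)>0$, because the curve $\xi|\omega|^2=1$ has $\xi>0$ and $Z_{\delta_0}<0$ for large $\tau$. By continuity and compactness, both maxima exist and are positive.

The integrand of (5) is convex in $\sigma$. For a probability measure $\sigma$, Jensen's inequality gives
$$\Gamma(\sigma)\le\int\Gamma(\delta_\alpha)\,d\sigma(\alpha)\le\Gamma_* .$$

Theorem 1 and $\beta\le b$ now bound the two suprema from above. For the ratios, divide the expansions by $\mathcal F$ or by $\mathcal E_\eta=\mathcal F+O(\beta^{5/3})$, and use (4).

The signals (32) give the matching bounds. For (7), choose a finitely supported $\sigma$ with $\Xi(\sigma)$ arbitrarily close to $\Xi_*$. For (8), choose $\sigma=\delta_{\alpha_*}$, which is the stated extensive spike. ∎

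### C. Estimating the signal covariance

Reference [1] also derives a shrinker for estimating $YY^T$. With $g=zm(z^2)$, it is
$$\psi=\frac{\operatorname{Im}[\zeta_2(\zeta_1g-1)]}{\operatorname{Im}g}.$$
Its finite-rank counterpart is $\psi_0=\frac12\eta\,(\eta+z+a/z)$. At an outlier, $\psi_0$ equals $s^2$ times the squared left overlap. In the framework of [1], the advantage of $\psi$ over $\psi_0$ in squared error is $\int(\psi-\psi_0)^2\rho\,dz$.

**Corollary.** *Fix $c\in(0,1]$ and $x_{\max}<\infty$. As $\beta\to0$, uniformly over finitely supported $\nu\ne\delta_0$ on $[0,x_{\max}]$,*
$$\int(\psi-\psi_0)^2\rho\,dz=\kappa_c\big(\Xi(\sigma_\nu)+o(1)\big)\beta^{5/3}.$$

*Proof.* Constants may now depend on $x_{\max}$. We have $\zeta_1g-1=Q/c$, $\operatorname{Im}g=-v/c$ and $\operatorname{Im}Q=-\phi v$. Hence $\psi=\frac12\phi(\phi+z+a/z)-\operatorname{Re}Q$, and
$$\psi-\psi_0=\tfrac12(\phi+\eta+z+a/z)\,(\phi-\eta)-\operatorname{Re}Q .$$
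The factor multiplying $\phi-\eta$ is bounded on the spectrum, because $\phi\le\sqrt{x_{\max}}$ by Appendix A. It equals $1+O_L(\ell)$ on the support of $\theta_L$. By Section IV, the first term has the stated squared norm.

For the second term, we have $B\le z\phi$ when $\lambda\ge1+c$, and $B\lesssim\beta$ otherwise. Expanding (33) below at infinity gives $\int z\phi\rho\,dz=\int x\,d\nu\lesssim\beta$. So (14) gives $\int|Q|^2\rho\,dz\lesssim\beta^2$, and the triangle inequality in $L^2(\rho)$ completes the proof. ∎

## VII. Discussion

At small rank ratio, accounting for singular value interactions lowers the error by a fraction of order $b^{2/3}$ on the most favorable signals. No estimator can gain more in this model, and no fixed shrinkage function can close the gap. The fractional exponent makes the effect visible at small ranks. For square matrices with $b=0.01$, the leading relative correction in (8) is about $5\%$.

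Theorem 1 also locates the effect. If the signal spectrum leaves the window of width $\beta^{1/3}$ around the threshold, then $\sigma_\nu\to0$ and both corrections are $o(\beta^{5/3})$.

For a single spike, the limiting curve is $\tau^2=1/\xi-(\xi-\alpha)^2$. It develops a local maximum when $\alpha$ exceeds $3/2$, and it splits when $\alpha$ exceeds $3/4^{1/3}$. These values correspond to the bimodal and disconnected regimes of [1]; the splitting is studied further in [13]. The numerical value $\alpha_*\approx0.5$ suggests that the extremal spike lies in the unimodal regime.

Our starting formulas come from [1,5,6], and the finite-rank benchmark comes from [2–4]. Describing a spectrum by a level curve is Biane's idea [10]. The map $\lambda\mapsto w$ for the present model was analyzed in [9,11]. Theorem 3 uses the classical two-point method. The closest earlier work on the passage from extensive to finite rank is [7], which contains the numerical observation mentioned in the Introduction. More recently, [12] proved that $\phi$ is monotone and computed the small-noise limit of the optimal error. To our knowledge, the exponent $5/3$, the uniform expansion, the extremality of the extensive spike and the lower bound for fixed shrinkers are new.

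Several questions remain open.

- We do not know whether a single spike maximizes $\Xi$, as it does $\Gamma$.
- The constant in Theorem 3 is not sharp, and our remainders are not shown to be uniform as $c\to0$.
- The covariance result compares two specific shrinkers. It is not a bound on all covariance estimators.
- We take the large-size limit first, so finite-size corrections are not covered.

Our lower bounds also hold for the worst case over singular vectors, since a maximum is at least an average. They need not hold for priors with additional structure, such as sparsity.

## Appendix A: Optimality Among All Estimators

We prove Proposition 1. Let $z_1>\dots>z_{N_1}$ be the singular values of $R$. Let $\tilde Y$ be $Y$ written in the singular bases of $R$, and put $D_i=\tilde Y_{ii}$.

Given $R$, the law of $\tilde Y$ has density proportional to $\exp(N_2\sum_iz_iD_i)$ with respect to the prior. Sign changes of rows and columns show that the posterior mean is diagonal. A diagonal estimate with entries $h_i$ has loss
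$$\|Y\|_F^2-\sum_iD_i^2+\sum_i(h_i-D_i)^2 .$$

It suffices to show that the empirical law $\Pi_N$ of the pairs $(z_i,D_i)$ converges in probability to the law of $(z,\phi(z))$ under $\rho$. Indeed, $|D_i|\le\|S\|$ and $\|X\|$ has bounded moments, so expectations then converge as well. This gives (3) and the lower bound $\mathcal E$. Approximating $\phi$ in $L^2(\rho)$ by bounded continuous functions gives the matching upper bound.

**The $D_i$ are nearly ordered.** Fix $i<j$, and rotate coordinates $i,j$ through the same angle on both sides of $\tilde Y$. This preserves the prior, the sum $D_i+D_j$ and all other diagonal entries. It rotates the vector $(D_i-D_j,\ \tilde Y_{ij}+\tilde Y_{ji})$ through twice that angle.

Conditionally on $R$ and on the orbit, the polar angle $\varphi$ of this vector has density proportional to $e^{k\cos\varphi}$, with $k\ge0$. Now
$$\int_{\cos\varphi<0}\cos^2\!\varphi\;e^{k\cos\varphi}\,d\varphi\le\frac\pi2\le\int_{\cos\varphi>0}\sin^2\!\varphi\;e^{k\cos\varphi}\,d\varphi .$$
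It follows that $\mathbb E(D_j-D_i)_+^2\le\mathbb E(\tilde Y_{ij}+\tilde Y_{ji})^2$. Summing over pairs,
$$\frac1{N_1^2}\sum_{i<j}\mathbb E(D_j-D_i)_+^2\le\frac{2\|S\|_F^2}{N_1^2}\to0 .$$

**Identifying the limit.** Theorem 2 of [6] applies to Gaussian noise and signals of bounded norm. In our normalization, it implies that for nonreal $\lambda$ near the positive axis,
$$\frac1{N_1}\sum_i\frac{z_iD_i}{\lambda-z_i^2}\longrightarrow(\lambda-a)m-c\lambda m^2-1 \tag{33}$$
in probability. By analyticity, the same holds for all nonreal $\lambda$.

Pass to a subsequence along which these convergences hold almost surely, and let $\Pi$ be a limit point of $\Pi_N$. By lower semicontinuity,
$$\iint\mathbf 1_{z>z'}\,(D'-D)_+^2\,d\Pi\,d\Pi=0 .$$
So the support of $\Pi$ is a monotone relation, and all but countably many of its vertical sections contain at most one point. The first marginal $\rho\,dz$ has no atoms. Hence $D$ is a function of $z$ under $\Pi$.

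On the positive axis, the imaginary part of the right side of (33) is $z\phi(z)\operatorname{Im}m$. Stieltjes inversion therefore identifies this function as $\phi$. ∎

## Appendix B: Two Analytic Details

**Exchange of integrals in Lemma 3.** The point $w_t(\lambda)$ is a root of the monic polynomial obtained by clearing denominators in $(w+c+tQ)(w+1+tQ)-\lambda w$. It is continuous on $\mathbb C^+\times[0,1]$, because the limit law $\mu$ depends continuously on $\nu$. Its cluster set at a boundary point is connected and finite, so it extends continuously to real $\lambda$.

Thus $w_t(z^2)$ is continuous and semialgebraic. By the last formula in (11), so is $v_t(z)$. In particular, $v_t(z)$ is absolutely continuous in $t$, and its derivative vanishes almost everywhere on $\{v_t=0\}$. For each $t$, we have $\Lambda_t'(w_t(z^2))\ne0$ except at finitely many $z$.

For fixed $\nu$, the curves $\gamma_t$ lie in a bounded set and in algebraic curves of bounded degree. Their lengths are therefore bounded. Applying (14) to $\nu_t$ gives $|Q/w|=O(t^{-1/2})$ on $\gamma_t$. Hence $\partial_tv_t$ is integrable in $(z,t)$, and Fubini's theorem applies.

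**Formula (23).** The function $\Phi(z)=z-a/z-2czm(z^2)$ is odd and analytic off the real axis. Its boundary value on the positive axis is $\phi+2iv$, so $\operatorname{Im}\Phi^3=6\phi^2v-8v^3$.

The coefficient of $1/z$ in $\Phi^3$ at infinity is $3(1+c)^2-6c\,(1+\int x\,d\nu)$. For $c<1$, the residue at zero is $3a^2(1-2cm(0))$. For $c=1$, the identity $(\Phi+z)^2=4w$ shows that $\Phi$ is bounded near zero. Cauchy's theorem gives
$$\int_0^\infty(6\phi^2v-8v^3)\,dz=3\pi c\Big(\int x\,d\nu-1+a^2\int\frac\rho{z^2}\,dz\Big),$$
where the last term is absent if $c=1$. Substituting $v=\pi c\rho/2$ in the term $6\phi^2v$ yields (23).

## References

[1] I. D. Landau, G. C. Mel and S. Ganguli, *Singular vectors of sums of rectangular random matrices and optimal estimation of high-rank signals: the extensive spike model*, Phys. Rev. E **108**, 054129 (2023).

[2] F. Benaych-Georges and R. R. Nadakuditi, *The singular values and vectors of low rank perturbations of large rectangular random matrices*, J. Multivariate Anal. **111**, 120 (2012).

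[3] A. A. Shabalin and A. B. Nobel, *Reconstruction of a low-rank matrix in the presence of Gaussian noise*, J. Multivariate Anal. **118**, 67 (2013).

[4] M. Gavish and D. L. Donoho, *Optimal shrinkage of singular values*, IEEE Trans. Inf. Theory **63**, 2137 (2017).

[5] E. Troiani, V. Erba, F. Krzakala, A. Maillard and L. Zdeborová, *Optimal denoising of rotationally invariant rectangular matrices*, arXiv:2203.07752.

[6] F. Pourkamali and N. Macris, *Rectangular rotational invariant estimator for high-rank matrix estimation*, arXiv:2403.04615.

[7] F. Pourkamali, J. Barbier and N. Macris, *Matrix inference in growing rank regimes*, arXiv:2306.01412.

[8] J. Husson and J. Ko, *Spherical integrals of sublinear rank*, arXiv:2208.03642.

[9] R. B. Dozier and J. W. Silverstein, *On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices*, J. Multivariate Anal. **98**, 678 (2007); *Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices*, ibid. **98**, 1099 (2007).

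[10] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. **46**, 705 (1997).

[11] P. Vallet, P. Loubaton and X. Mestre, *Improved subspace estimation for multivariate observations of high dimension: the deterministic signals case*, IEEE Trans. Inf. Theory **58**, 1043 (2012).

[12] Z. He, Q. Chen, J. Ma, H. Zhang and X. Yuan, *Extensive-rank matrix denoising under i.i.d. non-Gaussian noise*, arXiv:2611.29179.

[13] *BBP phase transition for an extensive number of outliers*, arXiv:2511.18501.
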